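# Stability Conditions Independent of Hop Count for Fluid Models of Congestion Control with Packet Drops

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable stability conditions for congestion control are usually derived from fluid models in which a dropped packet still loads the later links of its route. With intermediate drop-tail buffers, these models require gains that shrink with the number of bottlenecks. We study the fluid model in which dropped packets leave the network. The topology and the constant delays are arbitrary. Each link drops the same fraction of every flow, and its drop probability and its bounded carried load are nondecreasing in its arrival rate.

We show that every such network is a global contraction about its equilibrium, in a weighted $L^2$ norm, from sending rates to acknowledgment rates. As a result, Kelly's primal algorithm is globally asymptotically stable on every such network if gain times round-trip time is at most $1/2$. For each larger value, some network is unstable. Under a damping condition, a generalized TCP is locally stable if it gives up at most half a packet per loss. With small buffers of size at most $B$, it is also enough to add at most $1/B$ packets per acknowledgment. Neither constant can be raised uniformly over networks and buffer sizes, so the familiar bound $\pi/(2B)$ is not sufficient here. We also prove global convergence for a subclass of TCP algorithms with decrements at most $1/3$ and sufficiently large equilibrium windows.

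## I. Introduction

A TCP source knows its own window and round-trip time (RTT). It does not know how many congested links its packets cross, or how those links are buffered. A stability condition is most useful for design when it can be met without such knowledge.

Kelly, Maulloo and Tan [2] proved that their primal algorithm is globally stable in the absence of delays. Decentralized conditions for local stability with delays were found by Johari and Tan [3], Massoulié [4] and Vinnicombe [5]. Global results with heterogeneous delays are known under conditions that involve the link price functions [6], [7]. Using the buffer models of Raina and Wischik [8], Prabhakar and Raina [1] considered a generalized TCP that adds $i(w)$ to its window per acknowledgment and subtracts $d(w)$ per loss. For small buffers their local condition is $i^*<\pi/(2B)$. For intermediate buffers it is equivalent to $d^*<\pi/(2N)$, where $N$ is the number of bottlenecks on the route. They conclude that sources would need extra signaling to learn $N$.

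In these analyses, every link on a route sees the full sending rate. This is appropriate when packets are marked, but a dropped packet goes no further. The resulting thinning of flows breaks the symmetry between links on which the usual eigenvalue arguments rest. Thinning has been studied for other purposes. Garg and Young [9] proved throughput guarantees for an end-to-end protocol. Bonald, Feuillet and Proutière [10] and Feuillet [11] studied flow-level stability without congestion control. Hop-by-hop schemes for non-conserved flows appear in [12], [13]. We know of no earlier decentralized stability condition for delayed end-to-end control on arbitrary networks with this thinning.

We show that thinning removes the need to know $N$, and we find the best constants. Our main result is that the primal algorithm is globally asymptotically stable on every network of Section II if and only if it gives up at most half a packet per loss. This condition contains no property of the links. For generalized TCP we obtain a local criterion that is exact apart from its boundary case, and a global result for a subclass. Thinning also has a cost: the small-buffer constant $\pi/2$ falls to $1$. As in the passivity approach of Wen and Arcak [14], we bound the network and the sources separately. The new ingredient is the inequality for the network.

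Section II describes the models. Sections III and IV treat one link and one route, and Section V combines them for arbitrary networks. Section VI constructs the unstable networks. Section VII collects design guidelines, and Section VIII concludes.

## II. Models

There are finitely many sources and links. Source $j$ has RTT $T_j$, sending rate $x_j(t)$ and window $w_j=T_jx_j$. Its route $R_j$ is a nonempty ordered list of distinct links. The forward delays $T_{jl}\in(0,T_j)$ increase strictly along the route. Different routes may form cycles.

Let $p_l(t)$ be the drop probability at link $l$. Flow $j$ reaches that link at rate

$$x_{jl}(t)=x_j(t-T_{jl})\prod_{m\text{ before }l\text{ in }R_j}\bigl(1-p_m(t-T_{jl}+T_{jm})\bigr).\tag{1}$$

The product is the factor omitted in [1]. For $t\ge0$ we have $p_l(t)=P_l(y_l(t))$, where $y_l=\sum_jx_{jl}$. The loss probability $q_j$ and the acknowledgment rate $g_j$ are given by

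$$1-q_j(t)=\prod_{l\in R_j}\bigl(1-p_l(t-T_j+T_{jl})\bigr),\qquad g_j(t)=x_j(t-T_j)\bigl(1-q_j(t)\bigr).$$

**Assumption on links.** Each $P_l:[0,\infty)\to[0,1)$ is continuous and nondecreasing. The carried load $y(1-P_l(y))$ is nondecreasing and at most a capacity $C_l$.

An *intermediate* buffer has $P(y)=(1-C/y)^+$. We call a buffer *small, of size at most $B$*, if $yP'(y)\le BP(y)$. The M/M/1/$B$ loss formula is one example. Another is the law $(y/C)^B$ of [1], [8], used up to $P=1/(B+1)$, where its carried load peaks. Beyond that point we hold the carried load constant.

We consider two kinds of sources. The *primal algorithm* [2], [3] is

$$\dot x_j(t)=\kappa_j\bigl(A_j-x_j(t-T_j)q_j(t)\bigr),\qquad \kappa_j,A_j>0,\tag{2}$$

where a negative right side is replaced by zero when $x_j(t)=0$. Its window falls by $\kappa_jT_j$ packets per loss. The *generalized TCP* of [1] is

$$T_j\dot w_j(t)=w_j(t-T_j)\Bigl(i_j(w_j(t))\bigl(1-q_j(t)\bigr)-d_j(w_j(t))\,q_j(t)\Bigr),\tag{3}$$

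with $i_j,d_j$ positive and locally Lipschitz on $(0,\infty)$.

Initial data are given on $[-T_{\max},0]$. They consist of continuous nonnegative rates, positive in the case of (3), and measurable drop probabilities bounded away from $1$. All delays are positive, so solutions are constructed by the method of steps.

A star denotes an equilibrium value. An equilibrium is *globally attracting* if $x(t)\to x^*$ for all initial data. It is *globally asymptotically stable* if, in addition, $\sup_t|x(t)-x^*|\to0$ as the initial data tend uniformly to the equilibrium.

In local statements we assume that the source and link functions are $C^1$ near the equilibrium, and that some link of each route has $P_l'(y_l^*)>0$. The equilibrium is *locally stable* if the linearization has no nonzero mode $e^{st}$ with $\operatorname{Re}s\ge0$. It is *unstable* if there is such a mode with $\operatorname{Re}s>0$.

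We write $\iota=\sqrt{-1}$ and $\phi(z)=z-1-\log z$. We use two standard facts [15]:

- For $0<k<\pi/2$, all zeros of $s+ke^{-s}$ have negative real part, and all solutions of $\dot z(t)=-kz(t-1)$ tend to zero.
- For a $C^1$ retarded equation, a mode with $\operatorname{Re}s>0$ implies instability in the sense of Lyapunov.

## III. Topology 1: A Single Bottleneck Link

We first examine one link, without any assumption on how its arrivals are produced.

### A. Arbitrary perturbations

Let $\lambda_l=-\log(1-p_l)$, and define

$$W_{jl}(t)=\bigl(\lambda_l^*-\lambda_l(t)\bigr)\int_0^1\Bigl(x_{jl}(t)e^{-\eta\lambda_l(t)}-x_{jl}^*e^{-\eta\lambda_l^*}\Bigr)d\eta .$$

Summing over $j$ replaces $x_{jl}$ by $y_l$. Both $\lambda$ and $ye^{-\eta\lambda}=y^{1-\eta}\bigl(y(1-P(y))\bigr)^\eta$ are nondecreasing functions of $y$. Hence

$$\sum_jW_{jl}(t)\le0\qquad(t\ge0).\tag{4}$$

### B. Small perturbations

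Put $\beta_l=y_l^*P_l'(y_l^*)/(1-p_l^*)$. The assumption on links gives $0\le\beta_l\le1$. An overloaded intermediate buffer has $\beta_l=1$.

Let $v_{jl}^{\rm in}$ and $v_{jl}^{\rm out}$ be the relative perturbations of flow $j$ on entering and leaving the link. Linearization gives

$$v_{jl}^{\rm out}=v_{jl}^{\rm in}-\beta_l\xi_l,\qquad \xi_l=\frac1{y_l^*}\sum_jx_{jl}^*v_{jl}^{\rm in},\tag{5}$$

where $\beta_l\xi_l$ is the perturbation of $\lambda_l$. Expanding the squares, we get

$$\sum_jx_{jl}^*\Bigl(|v_{jl}^{\rm out}|^2-|v_{jl}^{\rm in}|^2+\beta_l(2-\beta_l)|\xi_l|^2\Bigr)=0.\tag{6}$$

## IV. Topology 2: Bottleneck Links in Tandem

We next add the terms of (4) and (6) that belong to one flow. Its links may carry any other traffic. We omit the index $j$ where possible.

Consider the fluid sent at time $t$. Put $X=x(t)$, $g=g(t+T)$ and $\Lambda=-\log(1-q(t+T))$, so that $g=Xe^{-\Lambda}$. Define

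$$W(t)=\sum_{l\in R_j}W_{jl}(t+T_{jl}).$$

Let $\eta$ run from $0$ to $1$ at each link in turn. The pair $(o,o^*)=(x_{jl}e^{-\eta\lambda_l},x_{jl}^*e^{-\eta\lambda_l^*})$ then traces a continuous path from $(X,x^*)$ to $(g,g^*)$. Both coordinates are nonincreasing along the path, and for $X>0$,

$$W=\int(o-o^*)\,d\log(o/o^*).\tag{7}$$

We bound this integral in terms of its endpoints alone. The number of links disappears at this step.

### A. An entropy bound

The integral (7) equals $\int o^*\,d\phi(o/o^*)$. Integrating by parts, and using $\phi\ge0$ and $do^*\le0$, gives

$$W\ge g^*\phi(g/g^*)-x^*\phi(X/x^*).\tag{8}$$

### B. A quadratic bound

For $z\in[g,X]$, let $\bar b(z)$ be the value of $o^*$ when $o$ first equals $z$. For $b\in[g^*,x^*]$, let $\bar z(b)$ be the value of $o$ when $o^*$ first equals $b$. Then (7) reads

$$W=\int_g^X\frac{\bar b(z)-z}{z}\,dz+\int_{g^*}^{x^*}\frac{\bar z(b)-b}{b}\,db.\tag{9}$$

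Up to terms that depend only on the endpoints, the right side is

$$\int_g^X\!\!\int_{g^*}^{x^*}\left(\frac{\mathbf 1\{b\le\bar b(z)\}}{z}+\frac{\mathbf 1\{z\le\bar z(b)\}}{b}\right)db\,dz .$$

At least one of the indicators equals $1$. Otherwise the points $(z,\bar b(z))$ and $(\bar z(b),b)$ could not lie on the same monotone path. The integrand is therefore at least $1/\max(z,b)$.

Let $\Pi$ and $\Pi^*$ be the nearest-point maps onto $[g,X]$ and $[g^*,x^*]$. If $\bar b,\bar z$ are replaced by $\Pi^*,\Pi$, the integrand equals $1/\max(z,b)$ almost everywhere. So this replacement in (9) gives a lower bound for $W$.

After the replacement, the two indicators sum to $1$ almost everywhere. Thus $\int_g^X\Pi^*+\int_{g^*}^{x^*}\Pi=Xx^*-gg^*$, which we rewrite as

$$\int_g^X(\Pi^*(z)-z)\,dz+\int_{g^*}^{x^*}(\Pi(b)-b)\,db=\frac{(g-g^*)^2-(X-x^*)^2}{2}.\tag{10}$$

Now let $c$ be the logarithmic mean

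$$c=\frac{x^*-g^*}{\log x^*-\log g^*},$$

with $c=x^*$ if $g^*=x^*$. It lies in $[g^*,x^*]$ and satisfies $\int_{g^*}^{x^*}(1/b-1/c)\,db=0$. Subtracting $1/c$ times (10) from the lower bound for $W$ gives

$$W\ge\frac{(g-g^*)^2-(X-x^*)^2}{2c}+D(X,\Lambda),\tag{11}$$

where

$$D=\int_g^X(\Pi^*(z)-z)\Bigl(\frac1z-\frac1c\Bigr)dz+\int_{g^*}^{x^*}\bigl(\Pi(b)-b-\Pi(c)+c\bigr)\Bigl(\frac1b-\frac1c\Bigr)db .$$

The first integrand is nonnegative because $c\in[g^*,x^*]$. The second is nonnegative because $\Pi(b)-b$ is nonincreasing. Hence $D\ge0$.

The substitution $z=Xe^{-\eta}$ shows that $D$ extends continuously to all $(X,\Lambda)\in[0,\infty)^2$. For fixed link losses, $W$ is affine in $X$. So (11) also holds at $X=0$.

Finally, suppose $g^*<x^*$. The second integral vanishes only if $[g^*,x^*]\subset[g,X]$. In that case the first vanishes only if the two intervals coincide. Thus $D=0$ implies $X=x^*$.

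### C. Small perturbations

Consider a mode $e^{st}$ with $\operatorname{Re}s\ge0$. Let $u$ and $v$ be the relative perturbations of the sending and acknowledgment rates. Then

$$v=e^{-sT}u-\ell,\qquad \ell=\sum_{l\in R_j}\beta_l\xi_le^{-s(T-T_{jl})}.$$

Propagation multiplies a perturbation by a factor of modulus at most $1$, and $x_{jl}^*$ is nonincreasing along the route. By telescoping, the terms of (6) that belong to this flow sum to at least

$$g^*|v|^2-x^*|u|^2+g^*\sum_{l\in R_j}\beta_l(2-\beta_l)|\xi_l|^2.\tag{12}$$

By the Cauchy–Schwarz inequality, the last sum is at least $|\ell|^2/h_j$, where

$$h_j=\sum_{l\in R_j}\frac{\beta_l}{2-\beta_l}.$$

## V. Topology 3: An Arbitrary Network

Integrate (4) over $[0,t]$, sum over the links, and group the terms by the time $t'$ at which the fluid was sent. For $t\ge T_{\max}$ this gives

$$\sum_j\int_0^t\sum_{l\in R_j:\;t'+T_{jl}\le t}W_{jl}(t'+T_{jl})\,dt'\le E,\qquad E=-\sum_{j,l}\int_0^{T_{jl}}W_{jl}.\tag{13}$$

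For $t'\le t-T_j$, the inner sum is $W_j(t')$, and we apply (11). For later $t'$, it runs over an initial part of the route. The logarithmic mean for that part is at least $c_j$. So (11), applied to that part, bounds the sum below by $-(x_j(t')-x_j^*)^2/(2c_j)$. We have proved the following.

**Theorem 1.** *Fix an equilibrium with positive rates. For any continuous nonnegative sending rates and all $t\ge T_{\max}$,*

$$\sum_j\left(\frac1{2c_j}\int_{T_j}^t(g_j-g_j^*)^2+\int_0^{t-T_j}D_j\right)\le\sum_j\frac1{2c_j}\int_0^t(x_j-x_j^*)^2+E.\tag{14}$$

The constant $E$ accounts for fluid in flight at time $0$. The perturbations need not be small.

### A. Global stability of the primal algorithm

Let every source follow (2) with $\kappa_jT_j\le1/2$, and put $C=\max_lC_l$.

*Existence of an equilibrium.* For constant $x$ and $p$, consider the map

$$x_j\mapsto A_j+\min(g_j,C),\qquad p_l\mapsto P_l(y_l).$$

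It is continuous and preserves the box $A_j\le x_j\le A_j+C$, $0\le p_l\le P_l(\sum_j(A_j+C))$. By Brouwer's theorem it has a fixed point. There $g_j\le C$, since $g_j$ is part of the load carried by a link. So $x_jq_j=A_j$, and the fixed point is an equilibrium with $0<g_j^*<x_j^*$.

*Boundedness.* We have $\dot x\le\kappa A$, and $g(t)\le C$ for $t\ge T$. If $t\ge T$ and $x(t)>C+A+\kappa AT$, then $x(t-T)>C+A$, so $\dot x(t)<0$. Hence the rates are bounded and Lipschitz, and every $\Lambda_j$ is at most some $\bar\Lambda$. These bounds are uniform for initial data near the equilibrium.

*A bound for each source.* Put $e=x-x^*$ and $\zeta(t)=x(t-T)q(t)-A$. Then

$$g(t)-g^*=e(t-T)-\zeta(t),\qquad|\dot e|\le\kappa|\zeta|,\qquad-2\zeta e\ge\frac1\kappa\frac{d}{dt}e^2 .$$

The last relation also holds while $x$ is held at zero, because then $\zeta\ge0$ and $e<0$. For $t\ge T$, define

$$U(t)=\frac{e(t)^2}{\kappa}+\kappa\int_{t-T}^t(t'-t+T)\,\zeta(t')^2\,dt'.$$

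We have $2|\zeta(t)|\,|e(t)-e(t-T)|\le\kappa\int_{t-T}^t\bigl(\zeta(t)^2+\zeta(t')^2\bigr)dt'$. Therefore

$$(g-g^*)^2-e(t-T)^2=\zeta^2-2\zeta e+2\zeta\bigl(e(t)-e(t-T)\bigr)\ge\dot U+(1-2\kappa T)\zeta^2\ge\dot U.$$

Also $e(t')^2\le2e(t)^2+2\kappa^2T\int_{t'}^t\zeta^2$ for $t'\in[t-T,t]$. Integrating this gives $\int_{t-T}^te^2\le2\kappa T\,U(t)\le U(t)$. Together these yield

$$\int_T^t(g-g^*)^2\ge\int_0^te^2-U(T).$$

*Convergence and stability.* Substituting in (14), we obtain

$$\sum_j\int_0^\infty D_j\le E+\sum_j\frac{U_j(T_j)}{2c_j}.\tag{15}$$

The function $\min_{0\le\Lambda\le\bar\Lambda}D_j(X,\Lambda)$ is continuous, and positive for $X\ne x_j^*$. Since $x_j$ is bounded and Lipschitz, each excursion to distance $\varepsilon$ from $x_j^*$ contributes at least some $\delta(\varepsilon)>0$ to the left side of (15). Hence $x_j(t)\to x_j^*$.

The right side of (15) depends only on the solution up to time $T_{\max}$. By the method of steps, it tends to zero as the initial data tend to the equilibrium. Once it is below $\delta(\varepsilon)$, no such excursion can occur.

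**Theorem 2.** *If $\kappa_jT_j\le1/2$ for every source, then on every network the primal algorithm has unique equilibrium sending rates and is globally asymptotically stable.*

### B. Local stability of generalized TCP

At an equilibrium of (3), $i^*(1-q^*)=d^*q^*$. Linearization gives

$$(sT_j+a_j)u_j=-d_j^*\ell_j,\tag{16}$$

where, with derivatives taken with respect to the window,

$$a_j=\gamma_j(1-q_j^*)\,i_j^*,\qquad\gamma_j=w_j^*\Bigl(\frac{d_j'}{d_j^*}-\frac{i_j'}{i_j^*}\Bigr).$$

This is the coefficient $a_j$ of [1]. Suppose that every source satisfies

$$2\gamma_j(1-q_j^*)\ge1\qquad\text{and}\qquad d_j^*\le\frac12\Bigl(1+\frac1{h_j}\Bigr).\tag{17}$$

We call the first inequality the *damping condition*. It says that $2a_j\ge i_j^*$.

Summing (6) over the links and using (12), we get for $\operatorname{Re}s\ge0$

$$\sum_jg_j^*\Bigl(|v_j|^2+\frac{|\ell_j|^2}{h_j}\Bigr)\le\sum_jx_j^*|u_j|^2.\tag{18}$$

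If $u=0$, then (6) and (12) force every $\beta_l\xi_l$ to vanish. The linear network equations are therefore uniquely solvable for each $u$. They define a transfer matrix $\ell=H(s)u$, which is analytic and, by (18), bounded for $\operatorname{Re}s\ge0$. For $\eta\in[0,1]$, put

$$F_\eta(s)=\det\Bigl(I+\eta\operatorname{diag}\Bigl(\frac{d_j^*}{sT_j+a_j}\Bigr)H(s)\Bigr).$$

The modes with $\operatorname{Re}s\ge0$ are the zeros of $F_1$.

Suppose $F_\eta$ vanishes on the imaginary axis for some $\eta>0$, with null vector $u$. For one source, write $sT=\iota\omega$, $d=\eta d^*$ and $Z=(a+\iota\omega)e^{\iota\omega}/d$. Then $|\ell|=|Z||u|$ and $|v|=|1+Z||u|$. By (17),

$$\begin{aligned}d^2\Bigl(|1+Z|^2+\frac{|Z|^2}h-\frac1{1-q^*}\Bigr)&=\Bigl(1+\frac1h\Bigr)(a^2+\omega^2)+2d(a\cos\omega-\omega\sin\omega)-\eta\,d\,i^*\\&\ge2d\,\bigl(a^2+\omega^2+a\cos\omega-\omega\sin\omega-a\bigr).\end{aligned}$$

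The last expression is positive by part (a) of the Appendix. So every source with $u_j\ne0$ contributes more to the left side of (18) than to the right, which is impossible.

Now $F_\eta(s)\to1$ as $|s|\to\infty$ in the right half-plane, uniformly in $\eta$. By the argument principle, the number of zeros there does not depend on $\eta$. Since $F_0=1$, the function $F_1$ has none. Thus (17) implies local stability.

*1) Intermediate drop-tail buffers.* Here $h_j$ is the number $N_j$ of overloaded links on the route. The bound on $d_j^*$ is $\frac12(1+1/N_j)$, which never falls below $1/2$.

*2) Small drop-tail buffers.* Put $b=Bq_j^*/(1-q_j^*)$. Then

$$\sum_{l\in R_j}\beta_l\le B\sum_{l\in R_j}\frac{p_l^*}{1-p_l^*}\le B\Bigl(\prod_{l\in R_j}\frac1{1-p_l^*}-1\Bigr)=b.$$

The condition $i_j^*\le1/B$ is the same as $d_j^*\le1/b$. If $b\ge2$, it gives $d_j^*\le1/2$. If $b<2$, then $h_j\le b/(2-b)$, so $\frac12(1+1/h_j)\ge1/b$. In both cases the second inequality of (17) holds.

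**Theorem 3.** *An equilibrium of generalized TCP sources is locally stable if each source satisfies (17). In particular, it is enough that each source satisfies the damping condition and one of the following:*

1. *$d_j^*\le1/2$, with any buffers on its route;*
2. *$i_j^*\le1/B$, with small buffers of size at most $B$ on its route.*

### C. Global convergence of generalized TCP

Put $r=i/d$ and $\theta=i/(i+d)$, so that $q^*=\theta(w^*)$. Suppose that each source satisfies, for all $w,w'>0$ and some constant $K$ of its own,

$$d(w)\le\tfrac13,\qquad w\,r(w)\text{ is nonincreasing},\qquad|\theta(w)-\theta(w')|\le K\Bigl|\frac1w-\frac1{w'}\Bigr|.\tag{19}$$

Suppose also that there is an equilibrium at which each source has

$$(1-q^*)\,w^*\ge5K.\tag{20}$$

Letting $w'\to\infty$ in (19) gives $q^*\le K/w^*$, so $r^*\le1/5$.

We treat one source at a time and measure time in units of its RTT, so that rates equal windows. With $X=w(t-1)$, equation (3) becomes

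$$\dot w=d(w)\bigl((1+r(w))g-X\bigr).$$

*Boundedness.* Let $C_1=(1+r(1))C$. For $t\ge1$ and $w\ge1$, we have $\dot w\le C_1/3$. If $t\ge2$ and $w(t)>1+2C_1$, it follows that $X>C_1$, so $\dot w<0$. Hence all rates are bounded, and $q$ stays away from $1$. Since $r(w)\to\infty$ as $w\to0$, we have $\dot w>0$ for small $w$. So $w$ is Lipschitz and stays in a compact subset of $(0,\infty)$.

Put $G=w(1-\theta(w))$, $\rho=X/w$ and $\sigma=g/G$. Then $\dot w/w=d(w)(\sigma-\rho)$. By part (b) of the Appendix, $\rho\le2$ for large $t$.

Write $f_1\gtrsim f_2$ if $\int_0^t(f_1-f_2)$ is bounded below in $t$, and $f_1\simeq f_2$ if it is bounded. For every continuous $f$,

$$f(X)\simeq f(w),\qquad f(w)(\sigma-\rho)\simeq0.\tag{21}$$

The first difference telescopes, and the second expression is the time derivative of a function of $w$.

*The effect of the delay.* Let $\Psi(z)=e^z-1-z$. We have $\log\rho(t)=\int_{t-1}^td(w)(\sigma-\rho)(-1)\,dt'$. The function $\Psi$ is convex with its minimum at $0$, so Jensen's inequality gives

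$$\phi(\rho)=\Psi(\log\rho)\lesssim\Psi\Bigl(\frac{\rho-\sigma}3\Bigr)\le\frac12\Psi\Bigl(\frac{2(\rho-1)}3\Bigr)+\frac12\Psi\Bigl(\frac{2(1-\sigma)}3\Bigr).$$

By part (c) of the Appendix, the right side is at most $\frac7{15}\phi(\rho)+\frac49\phi(\sigma)$ once $\rho\le2$. Hence

$$\phi(\sigma)\gtrsim\tfrac65\,\phi(\rho).\tag{22}$$

*The entropy balance.* Define $S(w)=g^*\phi(G/g^*)-w^*\phi(w/w^*)$. From (8), (21) and $g=\sigma G$,

$$W\gtrsim S(w)+G(\sigma-1)-g^*\log\sigma .$$

By (21), $\sigma\simeq\rho$ and $\log\rho\simeq0$. So $-\log\sigma\simeq\phi(\sigma)-\phi(\rho)$. By (21) and (19),

$$G(\sigma-1)\simeq(1-\theta(w))(X-w)\simeq-\int_w^X\bigl(\theta(w)-\theta(z)\bigr)dz\ge-K\phi(\rho).$$

With (22) and (20), we conclude that

$$W\gtrsim S(w)+\Bigl(\frac{g^*}5-K\Bigr)\phi(\rho)\ge S(w).\tag{23}$$

*Positivity of $S$.* Let $\gamma=-wr'/r$, which is at least $1$ almost everywhere by (19). We have $wG'/G=1+\gamma\theta$, and hence

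$$wS'(w)=\gamma\theta\,(G-g^*)-w\theta+q^*w^*.$$

For $w>w^*$, we have $G>g^*$ and $w\theta^2=wr\,\theta(1-\theta)\le w^*r^*\theta(1-\theta)$. Therefore

$$wS'(w)\ge q^*w^*-\theta g^*-w\theta^2\ge w^*(q^*-\theta)(1-r^*\theta)>0.$$

For $w<w^*$ these inequalities are all reversed. So $S(w)>0$ for $w\ne w^*$.

All signals are bounded, so (13) shows that $\sum_j\int_0^tW_j$ is bounded above. By (23), each $\int_0^\infty S_j(w_j)$ is finite. Since $w_j$ is Lipschitz, $w_j\to w_j^*$.

**Theorem 4.** *If every generalized TCP source satisfies (19), then on every network an equilibrium satisfying (20) is globally attracting.*

Where the linearization exists, this equilibrium is also locally stable by Theorem 3.

## VI. Impact of Many Bottleneck Links on Stability

We now show that the constants $1/2$ and $1$ cannot be raised.

In this section all sources have the same RTT $T$. The links are numbered, every route visits its links in increasing order, and $T_{jl}=\tau_l$ with $0<\tau_1<\tau_2<\dots<T$. These networks are acyclic and reduce to retarded equations for the rates. We multiply all perturbations at link $l$ by $e^{s\tau_l}$, so that propagation between links leaves them unchanged.

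### A. Intermediate drop-tail buffers

By (5), an overloaded link subtracts from the perturbations of its flows their weighted mean. This is an orthogonal projection. Hence $e^{sT}v=Mu$, where the constant real matrix $M$ is a product of such maps. It is classical that many successive projections can imitate a rotation; see, for example, [16]. We show that drop-tail links can do the same.

Fix a sending rate $x^*$ and a loss probability $q\in(0,1)$. Take $8n$ sources, where $n$ is a power of two. Label them $(k,m,\pm)$, with group $k\in\{1,2,3,4\}$ and $m\in\{1,\dots,n\}$.

Each flow crosses some *light* links, which have equilibrium drop probability $\varepsilon$. It also crosses one *private* link, which carries only that flow and brings its total loss to $q$. The capacities $C_l=(1-p_l^*)y_l^*$ realize this equilibrium.

For a fixed list of links, the formula for $M$ is continuous at $\varepsilon=0$. We may therefore compute at $\varepsilon=0$ and afterwards take $\varepsilon>0$ small. The flows of a group will cross their private links at the same stage. This sets their perturbations to zero and changes their relative weight $\pi_k$ from $1$ to $1-q$.

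*Step 1: averaging.* Consider perturbations of the form $\pm V_{km}$ on the flows $(k,m,\pm)$. Choose signs $e_{km}\in\{0,\pm1\}$, not all zero. Add one light link carrying the flows $(k,m,e_{km})$ with $e_{km}\ne0$, and another carrying the flows with the opposite signs. This pair preserves the form of the perturbation and acts by

$$V\mapsto V-e\,\frac{\sum\pi_ke_{km}V_{km}}{\sum\pi_k|e_{km}|}.$$

With one sign $+1$ and one sign $-1$ in the same group, it replaces two coordinates by their average. Since $n$ is a power of two, finitely many such pairs replace every coordinate by its group average.

*Step 2: projections.* Identify the vectors that are constant on groups with $\mathbb R^4$, with inner product $\langle V,V'\rangle=\sum\pi_kV_kV_k'$. Let $\nu\in[-1,1]^4$ be nonzero, with $n\nu$ integral. Give $n|\nu_k|$ members of group $k$ the sign of $\nu_k$, apply the corresponding pair of links, and then average. The result is

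$$V\mapsto V-\nu\,\frac{\langle\nu,V\rangle}{\sum\pi_k|\nu_k|}.$$

This map fixes $\nu^\perp$ and multiplies $\nu$ by a number in $[0,1)$. Its powers therefore converge to the orthogonal projection onto $\nu^\perp$. Dyadic vectors are dense, and every orthogonal projection is a product of projections onto hyperplanes. So, for large $n$, light links approximate any given finite product of orthogonal projections of $\mathbb R^4$.

*Step 3: transfers.* Let $\mathcal E$ and $\mathcal F$ be orthogonal planes, and let $J:\mathcal E\to\mathcal F$ be a linear isometry. Put $J_t=(\cos t)I+(\sin t)J$ on $\mathcal E$. The projection of $J_tV$ onto $J_{t'}\mathcal E$ is $\cos(t'-t)\,J_{t'}V$.

Project successively onto the planes $J_t\mathcal E$ along a partition of $[0,\pi/2]$. This sends $V\in\mathcal E$ to $\varrho JV$, where $\varrho$ is the product of the cosines of the steps. Every $\varrho\in[0,1)$ arises from some partition.

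*Step 4: the network.* Let $\mathcal E$ be the plane of groups 1 and 2, and $\mathcal F$ that of groups 3 and 4. Arrange the links in four stages:

1. Groups 3 and 4 cross their private links.
2. Transfer $\mathcal E$ to $\mathcal F$, using the isometry that copies the coordinates and multiplies them by $(1-q)^{-1/2}$.
3. Groups 1 and 2 cross their private links. The weights are now equal again.
4. Transfer $\mathcal F$ to $\mathcal E$, using a rotation through any angle $\psi$.

With exact projections, the composite map has eigenvalues $\varrho\varrho'(1-q)^{-1/2}e^{\pm\iota\psi}$. The space $\mathbb R^4$ is invariant under $M$ at $\varepsilon=0$, and eigenvalues depend continuously on the matrix. So the eigenvalues of the attainable matrices $M$ are dense in the disc $|z|<(1-q)^{-1/2}$.

*Closing the loop.* Identical sources impose $e^{sT}v=\mu(s)u$, where

$$\mu(s)=\frac{1+se^{sT}/\kappa}{1-q}\ \text{ for (2)},\qquad\mu(s)=1+\frac{(sT+a)e^{sT}}{d^*}\ \text{ for (3)}.$$

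There is a mode at $s$ whenever $\mu(s)$ is an eigenvalue of $M$. The image of the open right half-plane under $\mu$ is open. Consequently, an unstable network exists if

$$(1-q)|\mu(s)|^2<1\quad\text{for some $s$ with }\operatorname{Re}s\ge0.\tag{24}$$

For the primal algorithm and $sT=\iota\omega$,

$$|1+se^{sT}/\kappa|^2=1+\frac{\omega^2-2\kappa T\,\omega\sin\omega}{(\kappa T)^2}.$$

If $\kappa T>1/2$, this is less than $1$ for small $\omega\ne0$. Then (24) holds for small $q$, and we take $x^*=A/q$. This gives the converse of Theorem 2.

**Theorem 5.** *For any $\kappa,T,A>0$ with $\kappa T>1/2$, there is an acyclic network of intermediate buffers on which identical primal sources with these parameters have an unstable equilibrium.*

For generalized TCP, put

$$\Delta=\inf_{\operatorname{Re}s\ge0}|s+a+d^*e^{-s}|.$$

By (16), a mode with $\operatorname{Re}s\ge0$ has $|v|\ge\Delta|u|/d^*$. If every source has $(1-q^*)\Delta^2>d^{*2}$, then (18) excludes such modes.

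Suppose instead that $(1-q^*)\Delta^2<d^{*2}$. If $s+a+d^*e^{-s}$ has a zero with $\operatorname{Re}s\ge0$, then so does $\mu$. Otherwise, the minimum modulus principle shows that $\Delta$ is attained on the imaginary axis, and at the corresponding frequency $|\mu|=\Delta/d^*$. In both cases (24) holds.

**Theorem 6.** *If every generalized TCP source has $(1-q^*)\Delta^2>d^{*2}$, then the equilibrium is locally stable on every network. If an operating point has $(1-q^*)\Delta^2<d^{*2}$, then copies of that source at that operating point are unstable on some acyclic network of intermediate buffers.*

For example, take $i(w)=1/w$ and a constant $d>1/2$. As $w^*\to\infty$, both $q^*$ and $a$ tend to zero, while $|\iota\omega+de^{-\iota\omega}|<d$ for small $\omega\ne0$. So the second case applies, and the constant $1/2$ in Theorem 3 is sharp.

### B. Small drop-tail buffers

Here a line of links with one-hop cross traffic is enough. The mechanism resembles string instability in vehicle platoons [17]: each link amplifies a fluctuation in the flows that pass through it.

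Fix $\chi>1$, and choose a rational $f\in(0,1)$ such that $\chi'=(1-f)\chi$ lies in $(1,\pi/2)$. Take $N$ links with the law $(y/C_l)^B$, where $B=N^2$. Let $T=1$. Every source runs Scalable TCP with $i=\chi/B$ and $d(w)=w/8$. *Long* flows cross all the links, and each *cross* flow uses one link.

Give every link the equilibrium drop probability $p=1/(2B+1)$, so that $\beta_l=1/2$. Choose the numbers of flows so that long flows supply the fraction $f$ of the arrivals at each link. Integer numbers suffice, because all the rates involved have rational ratios. Finally set $C_l=y_l^*p^{-1/B}$.

Let $V_l$ be the common perturbation of the long flows after link $l$, and $u_l$ that of the cross flows at link $l$. A cross flow has $d^*=2\chi$ and $a=a_c=(1-p)\chi/B$. Equations (5) and (16) become

$$V_{l-1}-V_l=\tfrac12\bigl(fV_{l-1}+(1-f)u_l\bigr),\qquad(s+a_c)u_l=-2\chi e^{-s}(V_{l-1}-V_l).$$

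Thus $V_l=\Gamma_N(s)V_{l-1}$, where

$$\Gamma_N(s)=1-\frac f2\cdot\frac{s+a_c}{s+a_c+\chi'e^{-s}}\;\longrightarrow\;\Gamma(s)=1-\frac f2\,Y(s),\qquad Y(s)=\frac s{s+\chi'e^{-s}}.$$

Since $\chi'<\pi/2$, the function $Y$ is analytic for $\operatorname{Re}s\ge0$, and the convergence is locally uniform there.

For real $s>0$ we have $0<\Gamma(s)<1$. On the other hand, $\operatorname{Re}\bigl(1/Y(\iota\omega)\bigr)=1-\chi'\sin\omega/\omega$ is negative for small $\omega>0$, and then $|\Gamma(\iota\omega)|>1$. By continuity, there is $s_1$ with $\operatorname{Re}s_1>0$ and $|\Gamma(s_1)|=1$.

A long flow has loss probability $1-(1-p)^N\sim1/(2N)$. Its coefficients satisfy $a_0\to0$ and $d_0^*\sim2\chi/N$. The network has a mode at $s$ if

$$\Gamma_N(s)^N=1+\frac{(s+a_0)e^s}{d_0^*}.\tag{25}$$

Take a small closed disc about $s_1$ in the open right half-plane. On this disc, the right side of (25) divided by $N$ converges uniformly to the nonvanishing function $se^s/(2\chi)$. For large $N$, the right side therefore has an analytic $N$th root $Q_N$, with $Q_N\to1$ uniformly.

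Choose $N$th roots of unity $z_N\to\Gamma(s_1)$. Then $\Gamma_N-z_NQ_N$ converges uniformly to the nonconstant function $\Gamma-\Gamma(s_1)$, which vanishes at $s_1$. By Hurwitz's theorem, (25) has a root in the disc for all large $N$.

**Theorem 7.** *For every $\chi>1$ and all large $N$, there is a line of $N$ small buffers of size $B=N^2$ on which Scalable TCP with increment $\chi/B$ has an unstable equilibrium. All RTTs are equal, and all end-to-end loss probabilities tend to zero as $N\to\infty$.*

For $1<\chi<\pi/2$, these sources meet the small-buffer condition of [1] and the damping condition. So the condition of [1] does not carry over to the model with thinning.

## VII. Design Guidelines

Table I specializes Theorem 3. Each condition concerns one source and contains neither a hop count nor a delay. Different variants may share the network.

**Table I. Sufficient conditions for local stability on any topology.** A source needs the damping condition and either of the last two columns.

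| Variant | Damping condition | Small buffers | Any buffers |
|---|---|---|---|
| Generalized TCP | $2\gamma(1-q^*)\ge1$ | $i^*\le1/B$ | $d^*\le1/2$ |
| Reno: $i=1/w$, $d=w/2$ | $q^*\le3/4$ | $w^*\ge B$ | $w^*\le1$ |
| Compound: $i=\alpha w^{-1/4}$, $d=w/2$ | $q^*\le3/5$ | $w^*\ge(\alpha B)^4$ | $w^*\le1$ |
| Scalable: $i=\alpha$, $d=w/8$ | $q^*\le1/2$ | $\alpha\le1/B$ | $w^*\le4$ |
| $i=\alpha/w$, constant $d$ | $q^*\le1/2$ | $w^*\ge\alpha B$ | $d\le1/2$ |

Multiplicative decrease meets the last column only at very small windows. A source that must work with unknown buffers can instead use a bounded decrement.

For the primal algorithm, the largest safe decrement is exactly half a packet per loss. Within the class (3), one may take $i(w)=\alpha/w$ and a constant $d\le1/3$. Then $K=\alpha/d$, and (20) becomes $(1-q^*)^2\ge5q^*$. Networks of such sources converge from all initial data whenever the equilibrium loss probabilities are at most $1/7$.

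## VIII. Contributions

We showed that a fluid network of dropping links is a global contraction about its equilibrium, for any topology and any constant delays. This identifies $\kappa T=1/2$ as the exact threshold for global asymptotic stability of the primal algorithm on all such networks.

For generalized TCP under the damping condition, local stability needs no estimate of the number of bottlenecks. The best uniform constants are $1/2$ for the decrement and, with small buffers, $1$ for the product of the increment and the buffer size.

### A. Avenues for further research

The global result for (3) requires (19) and (20). We have not settled decrements between $1/3$ and $1/2$, and our results for Reno, Compound and Scalable TCP are only local. The unstable networks of Section VI use many links, and the best constants for a given number of hops remain open. Variable queueing delays and packet-level effects lie outside the model.

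## Appendix

**(a)** *For $a>0$ and real $\omega$, we have $a^2-a(1-\cos\omega)+\omega(\omega-\sin\omega)>0$.*

The expression is even in $\omega$ and equals $a^2$ at $\omega=0$. For $\omega>0$, the Cauchy–Schwarz inequality and $\sin^2t\le2(1-\cos t)$ give

$$(1-\cos\omega)^2\le\omega\int_0^\omega\sin^2t\,dt\le2\omega(\omega-\sin\omega).$$

So the quadratic in $a$ has negative discriminant.

**(b)** *If $\inf w>0$ and $\dot w(t)\ge-w(t-1)/3$ for $t\ge0$, then $w(t-1)\le2w(t)$ for large $t$.*

We use a standard nonoscillation argument; see [18]. Let $k$ solve $\dot k(t)=-k(t-1)/3$, with $k(0)=1$ and $k=0$ at negative times. Then $k=1$ on $[0,1]$.

As long as $k(t-1)\le1.9\,k(t)$, we have $\dot k\ge-(1.9/3)k$. This gives $k>0$ and $k(t-1)\le e^{1.9/3}k(t)<1.89\,k(t)$. So $k>0$ and $k(t-1)\le1.9\,k(t)$ for all $t\ge0$.

Put $F(t)=\dot w(t)+w(t-1)/3\ge0$. Variation of constants gives

$$w(t)=w_0(t)+\int_0^tk(t-t')F(t')\,dt',$$

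where $w_0$ solves the homogeneous equation and so tends to zero. Hence $w(t-1)\le1.9\,w(t)+o(1)$, and the claim follows from $\inf w>0$.

**(c)** *We have $\Psi(2t/3)\le\frac{14}{15}\phi(1+t)$ for $-1<t\le1$, and $\Psi(-2t/3)\le\frac89\phi(1+t)$ for $t>-1$.*

All three functions vanish at $t=0$. So $\Psi(\pm2t/3)/\phi(1+t)$ is a weighted average, between $0$ and $t$, of the ratio of derivatives

$$F_\pm(t)=\frac23(1+t)\frac{|e^{\pm2t/3}-1|}{|t|}.$$

The function $F_+$ is increasing, so its average is largest at $t=1$. There it equals $(e^{2/3}-5/3)/(1-\log2)<0.92<14/15$.

For $F_-$ there are three ranges:

- If $t<0$, then $F_-(t)\le\frac49(1-|t|)e^{2|t|/3}\le\frac49$.
- If $0<t\le3$, the inequality $1-e^{-z}\le2z/(2+z)$ gives $F_-(t)\le\frac43\cdot\frac{1+t}{3+t}\le\frac89$.
- If $t\ge3$, then $F_-(t)\le\frac23\cdot\frac{1+t}t\le\frac89$.
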